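# The Complexity of Eaves Type Theorems for Quadratic Fractional Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghi [J. Convex Analysis 28 (2021) 1073–1086] proved that Eaves' conditions guarantee a solution of a quadratic fractional program with convex quadratic constraints, provided that the nonlinear constraints satisfy an orthogonality assumption (H). We determine how hard it is to recognize when this conclusion survives without (H). Given the constraints, the denominator and the Hessian of the numerator, it is $\forall\exists\mathbb R$-complete to decide whether Eaves' conditions imply solvability for every affine part of the numerator. This remains true when the denominator is linear, Slater's condition holds, the recession cone is a ray, and exactly one constraint violates (H). The Frank-Wolfe property of quadratic programs with given constraints and Hessian has the same complexity. When all objectives are allowed, the closed convex subsets of $\mathbb R^3$ on which the Eaves type theorem holds form a non-Borel class, and so do the convex Frank-Wolfe sets. Finally, the parallel sections of a convex Frank-Wolfe set in $\mathbb R^4$ can lose that property on any prescribed analytic set of nonnegative heights. This answers a question of Martínez-Legaz, Noll and Sosa.

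*Keywords:* Quadratic fractional program, Eaves Theorem, Frank-Wolfe set, theory of the reals, analytic set.

*2020 Mathematics Subject Classification:* 90C32, 90C20, 90C60, 52A20, 03E15.

## 1. Introduction

We study the quadratic fractional programming (QFP) problem

$$(P)\qquad \text{minimize}\ \ f(x):=\frac{f_1(x)}{f_2(x)}\quad\text{subject to}\ \ x\in\mathcal F,$$

where $f_j(x)=\frac12x^TA_jx+a_j^Tx+\alpha_j$ and

$$\mathcal F:=\{x\in\mathbb R^n:\ \tfrac12x^TB_ix+b_i^Tx+\beta_i\le0,\ i=1,\dots,m\}.$$

All matrices are symmetric and the $B_i$ are positive semidefinite. We assume that $\mathcal F\neq\emptyset$ and that $f_2$ has a positive lower bound on $\mathcal F$, which we scale to $1$.

For a quadratic program (QP) over a polyhedron, Frank and Wolfe [7] showed that a finite infimum is attained, and Eaves [6] characterized solvability by conditions along recession directions. Luo and Zhang [12] showed that attainment persists with one nonlinear convex quadratic constraint and may fail with two. Existence theorems for several such constraints appear in [19], and for affine denominators in [11]. Mixed integer versions are treated in [5].

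Nghi [16] considered the following *Eaves conditions* for (P), in which $\mathcal F^\infty$ is the recession cone.

**(E)** For all $x\in\mathcal F$ and $h\in\mathcal F^\infty$, one has $h^T(A_1-f(x)A_2)h\ge0$, and equality implies $(\nabla f_1(x)-f(x)\nabla f_2(x))^Th\ge0$.

By [16, Theorem 4.1(a)], they imply solvability under an additional assumption. For affine $f_2$, that assumption reads as follows.

**(H)** $b_i^Th=0$ whenever $B_i\ne0$ and $h\in K:=\{h\in\mathcal F^\infty:h^TA_1h=0\}$.

Its role is to make $\mathcal F$ a $K$-weakly asymptotically linear ($K$-wal) set. Since (H) does not involve $(a_1,\alpha_1)$, it validates (E) for all affine parts of the numerator at once. It is not necessary for this conclusion, so one may ask for a comparable assumption that is both necessary and sufficient.

We show that the exact condition is complete for the class $\forall\exists\mathbb R$, already when the denominator is linear and a single constraint violates (H). Unless $\exists\forall\mathbb R=\forall\exists\mathbb R$, no efficiently constructible combination of feasibility and copositivity tests can express it.

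The closest lower bound known to us is due to Ahmadi and Zhang [1]. They proved that testing attainment for a single polynomial program is strongly NP-hard, for example with a linear objective and nonconvex quadratic constraints. We consider the validity of an existence theorem under convex constraints and obtain matching upper and lower bounds. Earlier $\forall\exists\mathbb R$-complete problems include surjectivity of rational functions [4] and the Hausdorff distance problem [8, 18].

We also obtain unconditional limits for assumptions on the feasible set alone. A *Frank-Wolfe set* (FW-set) is a set on which every quadratic function that is bounded below attains its infimum. Kummer [10] showed that the sum of a compact convex set and a polyhedral cone is a FW-set. Martínez-Legaz, Noll and Sosa [13, 14] related the property to asymptotes, and [16, Remark 4.8] derives it from weak asymptotic linearity. We prove that in $\mathbb R^3$ no Borel assumption characterizes the convex FW-sets, or the convex sets on which (E) always implies solvability. We also give a negative answer to the question in [14, Remark 3] of whether nonempty affine preimages of FW-sets are FW-sets.

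Section 2 collects the tools. Section 3 constructs problems with prescribed failures of the existence theorems, and Section 4 proves completeness. General convex sets are treated in Section 5.

## 2. Preliminaries

Put $\alpha:=\inf_{\mathcal F}f$. We use the formula (see [16, (1)])

$$\mathcal F^\infty=\{h:\ B_ih=0,\ b_i^Th\le0,\ i=1,\dots,m\}.\tag{1}$$

The *data* $\mathcal D$ consist of the constraints, the matrix $A_1$ and the function $f_2$. Define

$$\Delta_E(\mathcal D):=\{(a_1,\alpha_1):\ \text{(E) holds and (P) has no solution}\},$$

$$\Delta_{FW}(\mathcal D):=\{(a_1,\alpha_1):\ \alpha>-\infty\text{ and (P) has no solution}\}.$$

Under (H), we have $\Delta_E(\mathcal D)=\emptyset$ for affine $f_2$, and $\Delta_{FW}(\mathcal D)=\emptyset$ for constant $f_2$ [16, Theorem 3.4, Corollaries 4.3 and 4.6].

Formulas are built from polynomial equations and inequalities with integer coefficients, and their variables range over $\mathbb R$. The class $\forall\exists\mathbb R$ consists of the decision problems that are polynomial-time many-one reducible to the truth of sentences $\forall y\,\exists w\ \Phi(y,w)$, with $\Phi$ quantifier-free. It contains the level $\Pi_2^p$ of the polynomial hierarchy. The complementary problems form $\exists\forall\mathbb R$; see [18].

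We need three known results.

**Lemma 2.1** ([17, Lemma 3.2]; see also [8, Lemma 5]). *From an existential formula defining $Y\subset\mathbb R^p$, one can compute in polynomial time integer polynomials $p_i$ of degree at most two such that*

$$Y=\{y:\ \exists w\ \ p_i(y,w)=0\text{ for all }i\}.$$

**Lemma 2.2** (a special case of [2, Theorem 1]). *Let $g,g'$ be real polynomials of degree at most four in $\nu$ variables, and suppose that $g=0$ implies $g'=0$. On each closed ball, $|g'|^N\le C|g|$ for some $C>0$ and some $N\le2^{10(\nu+7)}$.*

**Lemma 2.3** (a consequence of [3, Theorem 14.16]). *There is an absolute integer constant $c_0$ with the following property. Let $N\ge2$, and let a prenex formula have at most three quantifier blocks, at most $N$ variables and $N$ atoms, and degrees and coefficient bit lengths at most $2^N$. Then it is equivalent to a quantifier-free formula whose degrees and coefficient bit lengths are at most $2^{N^{c_0}}$.*

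Cauchy's bound on roots gives two further facts.

**(Q1)** If the formula in Lemma 2.3 has one free variable, its truth value is constant on $[2^{2^{N^{c_0}+1}},\infty)$.

**(Q2)** If the graph of $\varphi:(r_0,\infty)\to\mathbb R$ has a quantifier-free description by real polynomials of degree at most $d$, then $|\varphi(r)|\le r^{d+1}$ for large $r$.

For (Q2), note that the graph has empty interior, so one of the nonzero describing polynomials vanishes at each of its points. Cauchy's bound then gives $\varphi(r)=O(r^d)$.

## 3. Problems with one constraint violating (H)

All data in this section have an affine denominator and satisfy the following condition.

**(H₁)** Slater's condition holds, $\mathcal F^\infty$ is a ray contained in $\ker A_1$, and exactly one constraint violates (H).

Under (H₁), the conclusion of the Eaves type theorem may hold or fail.

**Example 3.1.** Let $\mathcal F=\{(z,\zeta):z\ge1,\ z^2\le\zeta\}$ and

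$$f=(\kappa z^2+\lambda z+\mu\zeta+\alpha_1)/z.$$

Condition (E) says that $\mu\ge0$. If $\kappa=1$, this implies solvability, so $\Delta_E=\emptyset$. If $\kappa=0$, the objective $1/z$ satisfies (E) and has no minimizer. □

The main result of this section shows that the failures can encode any semialgebraic set.

**Theorem 3.2.** *From an existential formula defining $Y\subset\mathbb R^p$, one can compute in polynomial time integer data $\mathcal D$ with a linear denominator such that:*

(a) *(H₁) holds;*

(b) *for each $(a_1,\alpha_1)$, condition (E) is equivalent to $\alpha>-\infty$;*

(c) *the projection of $\Delta_E(\mathcal D)$ onto the first $p$ coordinates is $\mathbb R^p\setminus Y$.*

We first replace membership in a set by a system that is always solvable. Membership is then detected by one coordinate of the solutions.

**Lemma 3.3.** *Let $Y'\subset[-1,1]^p$ be given by an existential formula, and put $\rho=p+2$. One can compute in polynomial time integer quadratic forms $P_i(u)$, linear forms $\ell_i(z,\xi)\in\{0,z,\xi_1,\dots,\xi_p\}$, and a coordinate $\tau(u)$ of $u$ with the following properties. Put*

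$$\psi(u,\eta):=\max_i|P_i(u)-\ell_i(1,\eta)|,$$

*and let $\bar\eta\in[-1,1]^p$.*

(i) *There is $\bar u$ with $\|\bar u\|^2=\rho$ and $\psi(\bar u,\bar\eta)=0$. If $\bar\eta\in Y'$, one can also require $\tau(\bar u)\ne0$.*

(ii) *If $\bar\eta\notin Y'$, there is $C>0$ such that*

$$\tau(u)^2\le C\big(\psi(u,\eta)+\|\eta-\bar\eta\|^2\big)\tag{2}$$

*on $U:=\{(u,\eta):\|u\|^2\le\rho,\ \eta\in[-1,1]^p\}$.*

**Proof.** Describe $Y'$ by equations $p_i(\eta,w)=0$, $w\in\mathbb R^l$, as in Lemma 2.1. For $v\in\mathbb R^{p+l}$, let $\hat p_i(t_0,v)$ be the quadratic form $t_0^2p_i(v/t_0)$. Put

$$\nu=3p+l+2,\qquad k=10(\nu+7),\qquad u=(e,y,v,t_0,\dots,t_k,u_*),\qquad\tau(u)=t_k,$$

where $y\in\mathbb R^p$ and $e,t_j,u_*$ are scalars. As the equations $P_i(u)=\ell_i(1,\eta)$ we take

$$e^2=1,\qquad ey_j=\eta_j,\quad ev_j-t_0y_j=0\quad(1\le j\le p),\qquad\hat p_i(t_0,v)=0\quad(\text{all }i),\tag{3}$$

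$$et_{j+1}-t_j^2=0\quad(0\le j<k).\tag{4}$$

(i) Take $e=1$, $y=\bar\eta$ and $t_j=t_0^{2^j}$. If $\bar\eta\notin Y'$, take $(t_0,v)=0$. Otherwise take $(t_0,v)=\varepsilon(1,\bar\eta,w)$, where $p_i(\bar\eta,w)=0$ for all $i$ and $\varepsilon>0$ is small. Then (3) and (4) hold, and the squares of these coordinates sum to at most $\rho$. The coordinate $u_*$ occurs in no equation, so it can be chosen to make $\|\bar u\|^2=\rho$.

(ii) Let $g$ be $\|\eta-\bar\eta\|^2$ plus the sum of the squared residuals of (3). This is a polynomial of degree four in the $\nu$ variables $(e,y,v,t_0,\eta)$.

Suppose that $g=0$ and $t_0\ne0$. Then $v_j/t_0=\bar\eta_j$ for $j\le p$, and $p_i(v/t_0)=0$ for all $i$. This contradicts $\bar\eta\notin Y'$. Hence $g=0$ implies $t_0=0$. Since $t_0$ and $\psi$ are bounded on $U$, Lemma 2.2 gives

$$t_0^{2^{k+1}}\le C_1g\le C_2\big(\psi+\|\eta-\bar\eta\|^2\big)\quad\text{on }U.$$

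Moreover, uniformly on $U$,

$$t_{j+1}^2-t_j^4=(1-e^2)t_{j+1}^2+(et_{j+1}-t_j^2)(et_{j+1}+t_j^2)=O(\psi).$$

By induction, $t_k^2=t_0^{2^{k+1}}+O(\psi)$, and (2) follows. □

**Proof of Theorem 3.2.** For $c\in\mathbb R^p$, define on $[-1,1]^p$ the function

$$\varphi_c(\eta):=c^T\eta-\sum_j\sqrt{1-\eta_j^2}.$$

Its minimizer $\eta(c)$ has coordinates $-c_j/\sqrt{1+c_j^2}$. Since its Hessian is at least the identity on the open cube,

$$\varphi_c(\eta)\ge\varphi_c(\eta(c))+\tfrac12\|\eta-\eta(c)\|^2.\tag{5}$$

The map $c\mapsto\eta(c)$ is injective. An existential formula for $Y':=\eta(Y)$ is obtained by introducing variables for $c$ and for the square roots. Apply Lemma 3.3 to $Y'$.

We convexify the resulting equations in the usual way. Compute an integer $M\ge1$ such that all forms $M\|u\|^2\pm P_i(u)$ are positive definite. The variable of (P) is $x=(\xi,u,r,s,\sigma,z,\zeta)$, with $\xi,r,s\in\mathbb R^p$ and scalar $\sigma,z,\zeta$. The constraints are

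$$M\|u\|^2\pm\big(P_i(u)-\ell_i(z,\xi)\big)\le M\rho z,\qquad r_j^2\le z+\xi_j,\qquad s_j^2\le z-\xi_j,\tag{6}$$

$$-1\le\sigma\le1,\qquad z\ge1,\qquad z^2\le\zeta.\tag{7}$$

The remaining data are

$$f_2(x):=z,\qquad\tfrac12x^TA_1x:=-M\|u\|^2-r^Ts+\sigma\tau(u).$$

(a) The point with $z=2$, $\zeta=5$ and all other coordinates zero is a Slater point. By (1), $\mathcal F^\infty$ is the nonnegative $\zeta$-axis, which lies in $\ker A_1$. Only the last constraint involves $\zeta$, so it alone violates (H).

(b) Write

$$a_1^Tx=c^T\xi+d^T(u,r,s)+\kappa\sigma+\lambda z+\mu\zeta.$$

Then (E) says that $\mu\ge0$. Substitute

$$\delta=z^{-1/2}\in(0,1],\qquad\eta=\xi/z,\qquad\omega=(\tilde u,\tilde r,\tilde s)=\delta(u,r,s).$$

The constraints (6) become

$$M\|\tilde u\|^2+\psi(\tilde u,\eta)\le M\rho,\qquad\tilde r_j^2\le1+\eta_j,\qquad\tilde s_j^2\le1-\eta_j.$$

They define a compact set $\Omega$ of pairs $(\omega,\eta)$, independent of $\delta$ and invariant under $\omega\mapsto-\omega$. On this set $(\tilde u,\eta)\in U$. With $T(\omega,\eta):=-M\|\tilde u\|^2-\tilde r^T\tilde s+c^T\eta$, we have

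$$f(x)=\mu\zeta/z+\lambda+T(\omega,\eta)+\delta\big(d^T\omega+\sigma\tau(\tilde u)\big)+\delta^2(\kappa\sigma+\alpha_1).\tag{8}$$

All terms except the first are bounded on $\mathcal F$. Hence $\alpha>-\infty$ exactly when $\mu\ge0$.

(c) On $\mathcal F$ we have $\zeta/z\ge\sqrt\zeta$, and a bound on $\zeta$ bounds $x$. Thus (P) has a solution if $\mu>0$. From now on let $\mu=0$.

Put $\bar\eta=\eta(c)$ and $T_0=\varphi_c(\bar\eta)-M\rho$. The inequalities defining $\Omega$, together with (5), give

$$T(\omega,\eta)\ge T_0+\psi(\tilde u,\eta)+\tfrac12\|\eta-\bar\eta\|^2\quad\text{on }\Omega.\tag{9}$$

Take $\bar u$ from Lemma 3.3(i), and put $\bar r_j=\sqrt{1+\bar\eta_j}$, $\bar s_j=\sqrt{1-\bar\eta_j}$ and $\bar\omega=(\bar u,\bar r,\bar s)$. Then $(\pm\bar\omega,\bar\eta)\in\Omega$, and $T=T_0$ at both points.

Suppose first that $c\in Y$, and let $d,\kappa,\lambda,\alpha_1$ be arbitrary. We may take $\tau(\bar u)\ne0$. Choose the sign of $\bar\omega$ so that $d^T\bar\omega\le0$, and then choose $\sigma=\pm1$ so that $\sigma\tau(\bar u)<0$. For small $\delta>0$, the value of (8) is less than $\lambda+T_0$.

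Expression (8) extends continuously to the compact set of all $(\omega,\eta,\sigma,\delta)\in\Omega\times[-1,1]\times[0,1]$. By (9), it is at least $\lambda+T_0$ when $\delta=0$. Its minimum is therefore attained with $\delta>0$. Taking $z=\delta^{-2}$ and $\zeta=z^2$ gives a solution of (P).

Suppose now that $c\notin Y$, so that $\bar\eta\notin Y'$. Take $d=0$, $\kappa=\lambda=0$ and $\alpha_1=C$, with $C$ from (2). By (2), (8) and (9), every feasible point satisfies

$$f(x)-T_0\ge\frac{\tau(\tilde u)^2}{2C}-\delta|\tau(\tilde u)|+C\delta^2\ge\frac C2\delta^2>0.$$

On the other hand, $f(x)\to T_0$ if $(\omega,\eta)=(\bar\omega,\bar\eta)$ and $\delta\to0$. Thus (E) holds and (P) has no solution. □

For QP problems we can prescribe the set $\Delta_{FW}$ itself, up to an affine embedding.

**Theorem 3.4.** *From an existential formula defining $Y\subset\mathbb R^p$, one can compute in polynomial time integer data $\mathcal D$ with $f_2=1$ such that (H₁) holds and $\Delta_{FW}(\mathcal D)$ is the image of $(\mathbb R^p\setminus Y)\times\mathbb R$ under an injective affine map.*

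**Proof.** Describe $Y$ by equations $p_i(y,w)=0$, $1\le i\le q$, with $q\ge1$, as in Lemma 2.1. Put $u=(y,w,v,\varepsilon)$, where $v\in\mathbb R^q$ and $\varepsilon\in\mathbb R$. Let

$$\psi(u)=\max_i|p_i(y,w)-\varepsilon v_i|.$$

Compute an integer $M\ge1$ such that the constraints

$$M\|u\|^2\pm\big(p_i(y,w)-\varepsilon v_i\big)\le z,\qquad z^2\le\zeta$$

are convex in $x=(u,z,\zeta)$. Write the objective as

$$f=-M\|u\|^2+\tfrac12\|y\|^2+\tfrac12\varepsilon^2-c^Ty+d^Tw+e^Tv-\kappa\varepsilon+\lambda z+\mu\zeta+\alpha_1,$$

where the first three terms define $A_1$. Condition (H₁) is verified as before, using a point with $u=0$ and large $z$ and $\zeta$. We claim that $\Delta_{FW}$ is given by

$$\mu=0,\quad\lambda=1,\quad e=0,\quad d=0,\quad\kappa=0,\quad c\notin Y.$$

On $\mathcal F$ we have $M\|u\|^2\le z\le\sqrt\zeta$. Hence $f$ is coercive if $\mu>0$ and unbounded below if $\mu<0$.

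Let $\mu=0$, so that $\zeta$ can be discarded. If $\lambda>1$, then $f\ge(\lambda-1)z-O(1+\sqrt z)$, and a minimizer exists. If $\lambda\le1$, consider the feasible points with $y=0$, $w=0$, $\varepsilon=0$ and $z=M\|u\|^2+\psi(u)$. At these points

$$f=(\lambda-1)M\|v\|^2+e^Tv+\text{const}.$$

Thus boundedness below forces $\lambda=1$ and $e=0$.

In that case, minimizing over $z$ leaves, up to a constant,

$$\psi(u)+\tfrac12\|y-c\|^2+\tfrac12(\varepsilon-\kappa)^2+d^Tw.$$

For any $y,w$ and any $\varepsilon\ne0$, a suitable $v$ makes $\psi(u)=0$. The expression is therefore unbounded below if $d\ne0$, and has infimum zero if $d=0$. This infimum is attained exactly when $\kappa\ne0$ or $c\in Y$. □

## 4. A completeness theorem

Let EAVES be the problem of deciding whether rational data $\mathcal D$ meet the standing assumptions of Section 1 and satisfy $\Delta_E(\mathcal D)=\emptyset$. Define FRANK-WOLFE in the same way with $\Delta_{FW}$.

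**Theorem 4.1.** *Both problems are $\forall\exists\mathbb R$-complete. Moreover:*

(a) *both remain so for data with a linear denominator that satisfy (H₁);*

(b) *FRANK-WOLFE remains so for data with $f_2=1$ that satisfy (H₁).*

The upper bound needs an argument, because "every parameter admits a minimizer" has the form $\forall\exists\forall$. Bürgisser and Cucker [4, Theorem 9.2] showed how to remove a leading quantifier "for all sufficiently small $\varepsilon$". We need to remove such a quantifier when it follows a real quantifier. The proof combines growth bounds, repeated squaring and compactness, as do related arguments in [8, 15, 18].

**Lemma 4.2.** *For quantifier-free formulas $\Phi$ and $\Psi$, the statement*

$$\exists a\ \big[\,\forall u\ \Phi(a,u),\ \text{ and }\ \{t:\exists v\ \Psi(a,t,v)\}\text{ is unbounded above}\,\big]\tag{10}$$

*can be transformed in polynomial time into an equivalent $\exists\forall$ sentence.*

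**Proof.** Apply Lemma 2.1 to $\exists u\,\neg\Phi$ and to $\exists v\,\Psi$, and sum the squares of the equations. After changing the tuples $u$ and $v$, we may assume that $\Phi$ is $P(a,u)>0$ and $\Psi$ is $Q(a,t,v)=0$, with $P,Q$ of degree at most four.

Call $a$ *good* if it satisfies the bracket in (10). The integers $l,k,J$ below are values of fixed polynomials in the input length.

For good $a$, the semialgebraic set of $t$ in (10) contains a half-line $[t_0,\infty)$. Hence the functions

$$r\mapsto\max_{\|u\|\le r}\frac1{P(a,u)},\qquad r\mapsto\min\{\|v\|:Q(a,r,v)=0\}$$

are defined for large $r$. Their graphs are described, uniformly in $a$, by formulas with two quantifier blocks. By Lemma 2.3 and (Q2), there is $L=2^l$, independent of $a$, such that both functions are eventually at most $r^L$. Define

$$\begin{aligned}\mathcal A(a,R):&\quad\|a\|\le R,\ \text{ and }\ r^LP(a,u)\ge1\ \text{ whenever }r\ge R,\ \|u\|\le r;\\ \mathcal B(a,r):&\quad Q(a,r,v)=0\ \text{ for some }v\text{ with }\|v\|\le r^L.\end{aligned}$$

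If a good point exists, then

$$\exists a\ \big[\mathcal A(a,R)\ \text{ and }\ \mathcal B(a,r)\text{ for all }r\ge R\big]\tag{11}$$

holds for all large $R$. This formula can be written with three blocks. By (Q1), it then holds at $R=r_0:=2^{2^k}$, for a suitable $k$.

For $T\ge r_0$, let $C_T$ be the set of all $a$ satisfying $\mathcal A(a,r_0)$ and

$$\forall r\in[r_0,T]\ \ \exists t\in[r,r^2]:\ \mathcal B(a,t).$$

For each $r$, the witnesses $(t,v)$ range over a compact set. So the sets $C_T$ are compact, and they decrease with $T$. The statement $C_T\ne\emptyset$ also has three blocks. Put $r_j=r_0^{2^j}$. By (Q1), we can choose $J$ so that $C_{r_J}\ne\emptyset$ implies $C_T\ne\emptyset$ for all $T\ge r_J$.

We claim that (10) is equivalent to

$$\exists a\ \big[\mathcal A(a,r_0)\wedge\mathcal B(a,r_0)\wedge\dots\wedge\mathcal B(a,r_J)\big].\tag{12}$$

If (10) holds, then (11) at $R=r_0$ gives (12). Conversely, for every $r\in[r_0,r_J]$, the interval $[r,r^2]$ contains some $r_j$ with $j\le J$. Thus (12) implies $C_{r_J}\ne\emptyset$. All the nested compact sets $C_T$ are then nonempty, and any point of their intersection is good.

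Finally, express the constants $r_j$ and $r_j^L$ by repeated squaring with existential variables. Express $r^L$ in $\mathcal A$ by repeated squaring with universal variables, placing their defining equations in the premise of the implication. This turns (12) into an $\exists\forall$ sentence of polynomial length. □

**Proof of Theorem 4.1.** A sentence $\forall y\,\exists w\ \Phi(y,w)$ is true exactly when $Y:=\{y:\exists w\ \Phi(y,w)\}$ is all of $\mathbb R^p$. So Theorems 3.2 and 3.4 give the hardness assertions in (a) and (b).

For the upper bound, (P) has no solution exactly when one of the following holds:

1. There is $\gamma\in\mathbb R$ such that $f>\gamma$ on $\mathcal F$ and, for arbitrarily large $t$, some $x\in\mathcal F$ satisfies $t(f(x)-\gamma)\le1$.
2. For arbitrarily large $t$, some $x\in\mathcal F$ satisfies $f(x)\le-t$.

Clear the positive denominator and take $a=(a_1,\alpha_1,\gamma)$. By the first alternative, $\Delta_{FW}\ne\emptyset$ is a statement of the form (10). By (1), condition (E) is a universal formula in $(a_1,\alpha_1)$. Hence $\Delta_E\ne\emptyset$ is a disjunction of two statements of the form (10).

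Failure of the standing assumptions is a disjunction of existential and universal sentences. Since a disjunction of $\exists\forall$ sentences is again of that form, Lemma 4.2 places the complements of both problems in $\exists\forall\mathbb R$. □

**Corollary 4.3.** *Suppose that $\exists\forall\mathbb R\ne\forall\exists\mathbb R$. Then no condition on $\mathcal D$ that can be written in polynomial time as an $\exists\forall$ sentence is necessary and sufficient for $\Delta_E(\mathcal D)=\emptyset$. This holds even among data with a linear denominator that satisfy (H₁).*

**Proof.** Such a condition, composed with the reduction above, would give $\forall\exists\mathbb R\subset\exists\forall\mathbb R$. Taking complements gives equality. □

The corollary covers all polynomial-time constructible Boolean combinations of existential and universal conditions. Examples of such conditions are (H), Slater's condition, and copositivity or strict copositivity on polyhedral cones.

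## 5. General closed convex sets

We now allow all objectives and arbitrary closed convex feasible sets.

The facts on analytic sets used below are in [9, Sections 12 and 14]. A nonempty subset of $\mathbb R$ is *analytic* if it is a continuous image of $\mathbb I:=[0,1]\setminus\mathbb Q$. The empty set and all Borel sets are analytic.

Fix an analytic set $\Lambda\subset[0,\infty)$. Let $\Gamma\subset\mathbb I\times\mathbb R$ be the graph of a continuous map from $\mathbb I$ onto $\Lambda$, with $\Gamma=\emptyset$ if $\Lambda=\emptyset$. It is a $G_\delta$ subset of $\mathbb R^2$. We can therefore write

$$\mathbb R^2\setminus\Gamma=\bigcup_{k\ge1}E_k,\tag{13}$$

where the $E_k$ are closed and increasing, and each contains $\{(y,s):|y|\ge2\}$.

### 5.1. Sections of Frank-Wolfe sets

The $K$-wal property is preserved by finite intersections [16, Section 3]. The FW property can be lost by intersection with a hyperplane, and the set of parallel hyperplanes at which this happens can be prescribed. Like [14, Example 2], our construction perturbs a paraboloid.

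**Theorem 5.1.** *For every analytic set $\Lambda\subset[0,\infty)$ there is a strongly convex $C^\infty$ function $\varphi:\mathbb R^3\to\mathbb R$ such that:*

(i) *its epigraph $S\subset\mathbb R^4$ is a FW-set;*

(ii) *for $s\in\mathbb R$, the section $S_s:=\{(u,y,z):z\ge\varphi(u,y,s)\}$ is a FW-set if and only if $s\notin\Lambda$.*

**Lemma 5.2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be continuous, with $\varphi(x)\ge\frac12\|x\|^2-C$. Its epigraph is a FW-set if and only if, for every quadratic $q$, the function $\varphi+q$ attains its infimum whenever it is bounded below.*

**Proof.** For necessity, use the objective $z+q(x)$.

Conversely, let $az^2+z\ell(x)+q(x)$, with $\ell$ affine, be bounded below on the epigraph. Then $a\ge0$. If $a>0$, the objective is coercive there, because $\|x\|=O(\sqrt z)$ as $z\to\infty$. If $a=0$, then $\ell\ge0$ on $\mathbb R^d$, so $\ell$ is a constant $\lambda\ge0$. For $\lambda=0$ we have an unconstrained QP with finite infimum, which has a solution. For $\lambda>0$, apply the hypothesis to $\varphi+q/\lambda$. □

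**Proof of Theorem 5.1.** Write $x=(u,y,s)$ and put

$$\vartheta(x)=\log(1+\|x\|^2),\qquad G=\vartheta\sin^2\vartheta,\qquad Z=\bigcup_{k\ge1}\{x:\vartheta(x)=k\pi,\ (y,s)\in E_k\}.$$

The function $G$ is nonnegative, vanishes on $Z$, and is unbounded above on every line.

The set $Z$ is closed. Choose a $C^\infty$ function $\psi:\mathbb R^3\to[0,1]$ with bounded Hessian and zero set $Z$. To obtain one, write the complement of $Z$ as a countable union of open balls and add bump functions with sufficiently small coefficients.

Put $\chi=\psi+sG$. At infinity, $\nabla G=O(\vartheta/\|x\|)$ and $\nabla^2G=O(\vartheta/\|x\|^2)$, so $\chi$ has bounded Hessian. For large $N$, the function

$$\varphi(x):=N\|x\|^2+s^4+\chi(x)$$

is strongly convex, and Lemma 5.2 applies to it and to each $\varphi(\cdot,\cdot,s)$. When using that lemma, we absorb $N\|x\|^2$ into $q$.

On each plane $s=\text{const}$, the function $\chi$ grows at most logarithmically. Therefore, if $\chi+q$ is bounded below on such a plane, then the quadratic $q$ is bounded below on each line in it. Its Hessian $Q$ with respect to $(u,y)$ is then positive semidefinite, and $q$ is constant along $\ker Q$ in that plane.

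(i) Suppose that $s^4+\chi+q$ is bounded below on $\mathbb R^3$. If $Q$ were singular, $q$ would be constant on a line in the plane $s=-1$. But $\chi\le1-G$ is unbounded below on that line. Hence $Q$ is positive definite, and

$$q\ge c(u^2+y^2)-C(1+s^2)$$

for some $c,C>0$. Since $\chi=o(\|x\|^2)$, the function $s^4+\chi+q$ is coercive and has a minimizer.

(ii) Fix $s$, and let $\chi+q$ be bounded below on the corresponding plane. If $Q$ is positive definite, this function is coercive. Otherwise $q$ attains its minimum along a whole line. For $s<0$ the latter case is impossible, as in (i), so $S_s$ is a FW-set.

Let $s\ge0$. On this plane, $\chi$ is nonnegative and vanishes exactly on $Z$. Every line in the plane meets the sphere $\vartheta=k\pi$ for all large $k$. If $y$ is nonconstant on the line, the intersection points eventually satisfy $|y|\ge2$, so the line meets $Z$. By (13), the line $y=c$ meets $Z$ exactly when $(c,s)\notin\Gamma$.

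If $s\notin\Lambda$, every line in the plane meets $Z$. In the singular case, $q$ and $\chi$ thus have a common minimizer. Hence $S_s$ is a FW-set.

If $s\in\Lambda$, choose $(c,s)\in\Gamma$. Then $\chi+(y-c)^2$ is positive on the plane. Its infimum is zero, because every line $y=c'$ with $c'$ rational meets $Z$. Hence $S_s$ is not a FW-set. □

**Remark 5.3.** Each $S_s$ is a nonempty affine preimage of $S$, so Theorem 5.1 settles [14, Remark 3].

Analyticity cannot be dropped from the theorem. For any closed $S$, the value

$$m_j(s,q):=\inf\{q(x):x\in S_s,\ \|x\|\le j\}$$

is lower semicontinuous in $s$ and the coefficients of $q$. The infimum of $q$ on $S_s$ is finite and unattained exactly when $-\infty<\inf_i m_i<m_j$ for all $j$. This is a Borel condition, so its projection onto the $s$-axis is analytic.

### 5.2. Sets on which the Eaves conditions suffice

Call a nonempty closed convex set $W$ an *Eaves set* if every ratio $f_1/f_2$ of quadratic functions with $\inf_Wf_2>0$ that satisfies (E) on $W$ has a minimizer on $W$.

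We give the space of closed subsets of $\mathbb R^3$ its usual Effros Borel structure. It is generated by the families $\{W:W\cap V\ne\emptyset\}$, with $V$ open.

**Theorem 5.4.** *Neither the Eaves sets nor the convex FW-sets in $\mathbb R^3$ form an analytic family. In particular, neither family is Borel.*

**Proof.** Choose an analytic set $\Lambda\subset[0,1]$ that is not Borel. By Suslin's theorem, $\mathbb R\setminus\Lambda$ is not analytic. Borel preimages of analytic sets are analytic. It therefore suffices, for each family, to find a Borel map whose value at $s$ belongs to the family exactly when $s\notin\Lambda$.

For FW-sets, use $s\mapsto S_s$ from Theorem 5.1. This map is Borel because $\{s:S_s\cap V\ne\emptyset\}$ is open for open $V$.

For Eaves sets, put $\gamma(c)=(\cos c,\sin c)$ and

$$X_s:=\bigcup_{k\ge1}\{(\gamma(c),z):c\in[0,1],\ (c,s)\in E_k,\ z\ge k\},\qquad W_s:=\operatorname{conv}X_s.$$

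The set $\{(s,x):x\in X_s\}$ is closed. By Carathéodory's theorem, $\{s:W_s\cap V\ne\emptyset\}$ is a projection of a $\sigma$-compact set, and hence is Borel.

Each $W_s$ is closed. Indeed, take a convergent sequence of convex combinations of four points of $X_s$. Pass to a subsequence along which the weights and the four weighted points converge. Points with positive limiting weight converge in $X_s$. The other terms contribute a nonnegative vertical vector, and $W_s$ is stable under adding such vectors. Its recession cone is the nonnegative $z$-axis.

Write points as $(w,z)\in\mathbb R^2\times\mathbb R$. If $s\in\Lambda$, choose $(c,s)\in\Gamma$. The linear objective $-\gamma(c)^Tw$ satisfies (E) and exceeds $-1$ on $W_s$. Rational parameters tending to $c$ show that its infimum is $-1$. So $W_s$ is not an Eaves set.

Now let $s\notin\Lambda$. The projection of $W_s$ onto the $w$-plane is the compact set $\operatorname{conv}\gamma([0,1])$. Let $f$ satisfy (E), and take a minimizing sequence $x^k=(w^k,z_k)$. If it has a bounded subsequence, a minimizer exists. Otherwise we may assume that $z_k\to\infty$ and $w^k\to\bar w$, and we choose a point $\bar x=(\bar w,\bar z)\in W_s$. Write

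$$f_i(w,z)=\kappa_iz^2+z\ell_i(w)+q_i(w).$$

Positivity of $f_2$ gives $\kappa_2\ge0$. If $\kappa_2>0$, then $f(x^k)\to\kappa_1/\kappa_2$, while (E) gives $f\le\kappa_1/\kappa_2$ on $W_s$. So $f$ is constant there.

If $\kappa_2=0$, then (E) gives $\kappa_1\ge0$. In fact $\kappa_1=0$, since otherwise $f(x^k)\to+\infty$. The second part of (E) now shows that the affine function

$$z\mapsto f_1(w^k,z)-f(x^k)f_2(w^k,z)$$

is nondecreasing. It vanishes at $z_k$, so it is nonpositive at $\bar z$ for large $k$. Since $f_2(w^k,\bar z)\to f_2(\bar x)>0$, we obtain $f(w^k,\bar z)\le f(x^k)$ for large $k$. Passing to the limit shows that $\bar x$ is a minimizer. Thus $W_s$ is an Eaves set. □

## 6. Conclusions

For affine denominators, (H) guarantees that the Eaves conditions suffice for every affine part of the numerator. Once a single constraint may violate (H), deciding whether they suffice is $\forall\exists\mathbb R$-complete (Theorem 4.1). For general closed convex sets in $\mathbb R^3$, every Borel assumption sufficient for the Eaves or the Frank-Wolfe property omits sets that have that property (Theorem 5.4). The Frank-Wolfe property is also not inherited by hyperplane sections (Theorem 5.1).

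The hardness results keep the Hessian of the numerator and the denominator fixed. By treating $A_1$ as a further parameter, the proof of Theorem 4.1 also shows that recognizing FW-sets among convex quadratic systems lies in $\forall\exists\mathbb R$. We do not know whether that problem is complete for this class.

## References

Numbered statements in [2], [8] and [14] are cited from the arXiv versions.

[1] A. A. Ahmadi, J. Zhang: *On the complexity of testing attainment of the optimal value in nonlinear optimization*, Math. Program. 184 (2020) 221–241.

[2] S. Basu, A. Mohammad-Nezhad: *Improved effective Łojasiewicz inequality and applications*, Forum Math. Sigma 12 (2024); arXiv:2211.10034.

[3] S. Basu, R. Pollack, M.-F. Roy: *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin (2006).

[4] P. Bürgisser, F. Cucker: *Exotic quantifiers, complexity classes, and complete problems*, Found. Comput. Math. 9 (2009) 135–170.

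[5] A. Del Pia, B. Sommerfeld: *Frank-Wolfe theorems for mixed integer quadratic optimization*, arXiv:2611.15055 (2026).

[6] B. C. Eaves: *On quadratic programming*, Manage. Sci. 17 (1971) 698–711.

[7] M. Frank, P. Wolfe: *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956) 95–110.

[8] P. Jungeblut, L. Kleist, T. Miltzow: *The complexity of the Hausdorff distance*, Discrete Comput. Geom. 71 (2024) 177–213; arXiv:2112.04343.

[9] A. S. Kechris: *Classical Descriptive Set Theory*, Springer, New York (1995).

[10] B. Kummer: *Globale Stabilität quadratischer Optimierungsprobleme*, Wiss. Zeitschrift Humboldt Univ. Berlin, Math.-Nat. Reihe 26/5 (1977) 565–569.

[11] F. Lara: *Quadratic fractional programming under asymptotic analysis*, J. Convex Analysis 26 (2019) 15–32.

[12] Z. Q. Luo, S. Zhang: *On extensions of the Frank-Wolfe theorems*, Comput. Optim. Appl. 13 (1999) 87–110.

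[13] J. E. Martínez-Legaz, D. Noll, W. Sosa: *Minimization of quadratic functions on convex sets without asymptotes*, J. Convex Analysis 25 (2018) 623–641.

[14] J. E. Martínez-Legaz, D. Noll, W. Sosa: *Non-polyhedral extensions of the Frank-and-Wolfe theorem*, arXiv:1805.03451 (2018).

[15] L. Meijer, A. de Mesmay, T. Miltzow, M. Schaefer, J. Stade: *Devil's games and $\mathrm Q\mathbb R$: continuous games complete for the first-order theory of the reals*, arXiv:2512.02779 (2025).

[16] T. V. Nghi: *An Eaves type theorem for quadratic fractional programming problems and its applications*, J. Convex Analysis 28 (2021) 1073–1086.

[17] M. Schaefer, D. Štefankovič: *Fixed points, Nash equilibria, and the existential theory of the reals*, Theory Comput. Syst. 60 (2017) 172–193.

[18] M. Schaefer, D. Štefankovič: *Beyond the existential theory of the reals*, Theory Comput. Syst. 68 (2024) 195–226.

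[19] N. N. Tam, T. V. Nghi: *On the solution existence and stability of quadratically constrained nonconvex quadratic programs*, Optim. Letters 12 (2018) 1045–1063.
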